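# SHARP LIMITS OF SECOND ORDER CONVERSE DUALITY FOR NONLINEAR PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ahmad and Agarwal [J. Nonlinear Sci. Appl. 3 (2010)] proved converse duality for four second order duals of a cone constrained program, under hypotheses that force $\bar p=0$ at a dual solution $(\bar u,\bar y,\bar p)$. We determine what remains without those hypotheses. Let the dual solution be global, and let its Lagrangian be convex and second order invex on $R^n$, with a nonsingular Hessian at $\bar u$. For three of the duals, assume also that a Kuhn–Tucker point exists. Then the primal solution equals $\bar u+\bar p$ or lies in an explicit open slab, and every point of the slab occurs. When the Hessian lies between $I$ and $\kappa I$ everywhere and the dimension is large, we find the exact worst case error of recovering the primal solution from the dual solution and all derivatives of the data at $N$ points, starting at $\bar u$. It equals the error of the optimal gradient method after $N$ gradient evaluations.

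*Mathematics Subject Classification.* 90C30; 90C46; 90C60.

*Key words and phrases.* Second order duality; converse duality; cone constraints; second order invexity; oracle complexity.

## 1. Introduction

Ahmad and Agarwal [2] studied

**Problem (P)** Minimize $f(x)$ subject to $g(x)\in C_2^*$, $x\in C_1$,

together with four duals of Yang et al. [13], which extend the second order dual of Mangasarian [7]. For a triple $(u,y,p)$, put

$$v=-[\nabla(f+y^tg)(u)+\nabla^2(f+y^tg)(u)p],\tag{1}$$

$$\Phi_1=f(u)-\tfrac12p^t\nabla^2f(u)p,\qquad \Phi_2=y^tg(u)-\tfrac12p^t\nabla^2(y^tg)(u)p,\qquad \Phi_3=v^tu.$$

The duals then read as follows.

**Problem (ND1)** Maximize $\Phi_1+\Phi_2+\Phi_3$ subject to $v\in C_1^*$, $y\in C_2$.

**Problem (ND2)** Maximize $\Phi_1$ subject to $v\in C_1^*$, $y\in C_2$, $\Phi_2+\Phi_3\ge0$.

**Problem (ND3)** Maximize $\Phi_1+\Phi_3$ subject to $v\in C_1^*$, $y\in C_2$, $\Phi_2\ge0$.

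**Problem (ND4)** Maximize $\Phi_1+\Phi_2$ subject to $v\in C_1^*$, $y\in C_2$, $\Phi_3\ge0$.

The theorems of [2] conclude that the component $\bar u$ of a dual solution solves (P). Each proof first shows that $\bar p=0$. Theorem 1 there uses a condition on third derivatives, and Theorem 4 uses a sign condition involving $\bar p$. Theorems 2 and 3 also require $2n$ vectors of $R^n$ to be independent, so they cannot be applied as stated. Related converse theorems appear in [9, 12]. To our knowledge, this literature does not determine what a dual solution with $\bar p\ne0$ says about the location of the primal solution $\bar x$.

For strictly convex quadratic data, $\bar x=\bar u+\bar p$. One might therefore hope to remove the extra hypotheses of [2] by allowing a correction to $\bar u$. We show exactly how far this is possible for global dual solutions with a convex, second order invex Lagrangian whose Hessian $H$ at $\bar u$ is nonsingular. For (ND2)–(ND4) we also assume that (P) has a Kuhn–Tucker point.

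Theorem 1 shows that either $\bar x=\bar u+\bar p$ or

$$\tfrac12\,\bar p^tH\bar p<(\bar x-\bar u)^tH\bar p<\bar p^tH\bar p .$$

Theorem 2 realizes every such $\bar x$ with data that are quadratic near $\bar u$. Theorem 3 treats corrections that examine the data at further points. For Hessians between $I$ and $\kappa I$, in large dimension and with no bound on third derivatives, none of them improves on the worst case error of the optimal gradient method applied to the Lagrangian.

The closest earlier result to Theorem 3 is the exact lower bound of Drori and Taylor [4], attained by the method of [10]. It concerns deterministic methods that see only values and gradients of a $C^{1,1}$ function. For methods that also see Hessians, Arjevani and Shamir [3] determined the number of evaluations up to constant factors. Neither result requires second order weak duality of the instances or supplies the method with a dual solution. Theorem 3 does both, allows derivatives of every order, and keeps the exact constant.

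Our proof starts from the function of [4]. Smoothing that preserves locality was used for lower bounds in [1, 5], and the rotation arguments at the end come from [8, 11]. The new steps are to make the smoothed function second order invex and to give its dual an exact global solution that depends only on the first of the hidden directions.

## 2. Notations and preliminaries

Throughout, $f:R^n\to R$ and $g:R^n\to R^m$ are $C^2$. The sets $C_1\subseteq R^n$ and $C_2\subseteq R^m$ are closed convex cones, and $C^*=\{z: z^tx\le0\text{ for all }x\in C\}$. We write $|\cdot|$ for the Euclidean norm and put

$$L_{y,v}(x)=f(x)+y^tg(x)+v^tx,$$

$$T_u\varphi(x)=\varphi(u)+(x-u)^t\nabla\varphi(u)+\tfrac12(x-u)^t\nabla^2\varphi(u)(x-u).$$

A feasible point $x$ is a *Kuhn–Tucker point* if $\nabla L_{y,v}(x)=0$ and $y^tg(x)=v^tx=0$ for some $y\in C_2$, $v\in C_1^*$.

**Definition 1** (see [6]). A function $\varphi$ is *second order invex* with respect to $\eta$ if, for all $x,u,p\in R^n$,

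$$\varphi(x)-\varphi(u)+\tfrac12p^t\nabla^2\varphi(u)p\ge\eta(x,u)^t[\nabla\varphi(u)+\nabla^2\varphi(u)p].$$

This is second order F-convexity with a linear functional. It is preserved by sums and implies the corresponding pseudo and quasi conditions.

**Definition 2.** A function $\varphi$ satisfies *condition (W)* if, for all $u,p\in R^n$,

$$\nabla\varphi(u)+\nabla^2\varphi(u)p=0\ \Longrightarrow\ \varphi(u)-\tfrac12p^t\nabla^2\varphi(u)p\le\inf\varphi.\tag{2}$$

Second order invexity implies (W). So does second order F-pseudoconvexity on $R^n$, because a sublinear functional vanishes at zero. Where the Hessian is positive definite, (2) says that

$$\min_xT_u\varphi(x)=\varphi(u)-\tfrac12\nabla\varphi(u)^t[\nabla^2\varphi(u)]^{-1}\nabla\varphi(u)\le\inf\varphi.\tag{3}$$

Let $(u,y,p)$ be feasible for any of the four duals, with objective value $\Phi$, and let $L_{y,v}$ satisfy (W). By (1), every feasible $x$ of (P) satisfies

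$$\Phi\le\Phi_1+\Phi_2+\Phi_3=L_{y,v}(u)-\tfrac12p^t\nabla^2L_{y,v}(u)p\le\inf L_{y,v}\le L_{y,v}(x)\le f(x).\tag{4}$$

**Lemma 1.** Let $\varphi\in C^2(R^n)$ be convex and satisfy (W), and let $\nabla^2\varphi(\bar u)$ be nonsingular. Then $\varphi$ has a unique minimizer $\bar x$, and for all $u$ near $\bar u$,

$$(u-\bar x)^t\nabla\varphi(u)\le2(\varphi(u)-\varphi(\bar x)).\tag{5}$$

*Proof.* By (3), $\varphi$ is bounded below. Normalize $\inf\varphi=0$. Take $u$ with $\nabla^2\varphi(u)$ positive definite and $\xi=\nabla\varphi(u)\ne0$, and put $s_1=\xi^tu$. The convex function $\varphi(x)-\xi^tx$ has the unique minimizer $u$, so it is coercive. Hence

$$\Psi(s)=\min\{\varphi(x):\xi^tx=s\}$$

is attained, convex and continuous. Also $\Psi(s)\ge\varphi(u)+s-s_1$, with equality at $s_1$. Let $J$ be the largest open interval containing $s_1$ on which $r=\sqrt\Psi$ is positive.

We claim that $r$ is concave on $J$. Otherwise $r$ lies strictly below one of its chords somewhere. Bend the chord slightly and lower it until it touches the graph. This gives a quadratic $\rho$ with $\rho''>0$ that touches $r$ from below at an interior point $s_0$. Let $u_0$ attain $\Psi(s_0)$. Then $\varphi(x)\ge\rho(\xi^tx)^2$ near $u_0$, with equality at $u_0$. Evaluating $\rho$ and its derivatives at $s_0$, we get

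$$\nabla\varphi(u_0)=2\rho\rho'\xi,\qquad H_0:=\nabla^2\varphi(u_0)\succeq c\,\xi\xi^t,\qquad c=2(\rho'^2+\rho\rho'')>0 .$$

Thus $\xi$ is orthogonal to $\ker H_0$, and $H_0p=-2\rho\rho'\xi$ has a solution $p$. The number $\lambda=p^tH_0p$ satisfies $\lambda=-2\rho\rho'\xi^tp$ and $\lambda\ge c(\xi^tp)^2$. Therefore

$$\lambda\le4\rho^2\rho'^2/c<2\rho^2=2\varphi(u_0),$$

which contradicts (2). This proves the claim.

The concave function $r$ is touched from below at $s_1$ by $\sqrt{\varphi(u)+s-s_1}$. Hence $r(s)\le r(s_1)+(s-s_1)/(2r(s_1))$ on $J$. The left endpoint $s_*$ of $J$ is therefore finite, with $r(s_*)=0$ and $s_1-s_*\le2\varphi(u)$. A point $\bar x$ attaining $\Psi(s_*)$ minimizes $\varphi$ and satisfies (5).

Concavity also gives $r(s)\ge c'(s-s_*)$ on $[s_*,s_1]$ for some $c'>0$. Consequently $\nabla^2\varphi(\bar x)\succeq2c'^2\xi\xi^t$. If $x'$ is another minimizer, then $\varphi$ vanishes on $[\bar x,x']$, so $\xi^t(x'-\bar x)=0$. Thus $\xi^tx$ is constant on the set of minimizers. As $u$ varies near $\bar u$, the vectors $\xi$ fill an open set, so the minimizer is unique. Finally, (5) is trivial if $\nabla\varphi(u)=0$. ∎

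**Lemma 2.** Let $f$ have positive definite Hessians, satisfy (W) and have minimum value $0$. Suppose that, near $\bar u$,

$$f(x)=\tfrac12(x-\bar u-\bar p)^tH(x-\bar u-\bar p).$$

Take $g\equiv-1$, $C_1=R^n$ and $C_2=R_+$. Then $f$, $y^tg$ and $v^t(\cdot)$, for $y\in C_2$ and $v\in C_1^*$, are second order invex with respect to a common $\eta$. Moreover, $(\bar u,0,\bar p)$ is a global optimal solution of all four duals.

*Proof.* Put $Q=\nabla^2f(u)$ and $\eta=-Q^{-1}\nabla f(u)$. By (3) and $(\eta-p)^tQ(\eta-p)\ge0$,

$$f(x)\ge f(u)+\eta^t\nabla f(u)+\tfrac12\eta^tQ\eta\ge f(u)+\eta^t[\nabla f(u)+Qp]-\tfrac12p^tQp .$$

The other functions are constant, since $C_1^*=\{0\}$. By (4), every dual objective value is at most $0$. At $(\bar u,0,\bar p)$ we have $v=0$ and $\Phi_1=\Phi_2=\Phi_3=0$. ∎

**Lemma 3.** Let $D$ be a $C^2$ function that is an average of squared distances to closed convex sets. Then $0\preceq\nabla^2D\preceq2I$, and $T_uD(x)\ge0$ for all $u,x$.

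*Proof.* Each squared distance is convex and has a 2-Lipschitz gradient, which gives the first assertion. If $d(s)$ is convex and nonnegative, then $d(s)^2/s$ is convex for $s>0$. Hence $D(x+s(u-x))/s$ is convex for $s>0$. Its second derivative at $s=1$ is $2T_uD(x)$. ∎

## 3. Second order converse duality

For a dual solution $(\bar u,\bar y,\bar p)$, let $\bar v$ be given by (1). Write $L=L_{\bar y,\bar v}$ and $H=\nabla^2L(\bar u)$, so that $\nabla L(\bar u)=-H\bar p$.

**Theorem 1 (Converse duality).** Let $(\bar u,\bar y,\bar p)$ be a global optimal solution of (ND$k$), where $k\in\{1,2,3,4\}$. Assume that

- (i) $H$ is nonsingular,
- (ii) $L$ is convex on $R^n$ and satisfies (W), and
- (iii) if $k\ne1$, then (P) has a Kuhn–Tucker point.

Then $L$ has a unique minimizer $\bar x$. It is the unique optimal solution of (P), and the two optimal values are equal. Moreover, either $\bar x=\bar u+\bar p$ or

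$$\tfrac12\,\bar p^tH\bar p<(\bar x-\bar u)^tH\bar p<\bar p^tH\bar p .\tag{6}$$

*Proof.* Lemma 1 provides $\bar x$. Let $\bar\Phi$ be the dual optimal value.

Suppose that $k=1$, and fix $(y,v)\in C_2\times C_1^*$. For small $s>0$, let $x_s$ minimize $(1-s)L+sL_{y,v}$ on the closed unit ball about $\bar x$. Then $x_s\to\bar x$ as $s\to0$, so $x_s$ is a stationary point. Hence $(x_s,(1-s)\bar y+sy,0)$ is feasible for (ND1). Optimality and (W) give

$$L(x_s)+s(L_{y,v}-L)(x_s)\le\bar\Phi\le L(\bar x)\le L(x_s).$$

Letting $s\to0$, we obtain $\bar\Phi=L(\bar x)$ and

$$(y-\bar y)^tg(\bar x)+(v-\bar v)^t\bar x\le0 .$$

Since $y$ and $v$ range over convex cones, it follows that $g(\bar x)\in C_2^*$, $\bar x\in C_1^{**}=C_1$ and $\bar y^tg(\bar x)=\bar v^t\bar x=0$.

Suppose that $k\ne1$, and let $x^\circ$ be a Kuhn–Tucker point with multiplier $y^\circ$. Then $(x^\circ,y^\circ,0)$ is feasible for (ND$k$) with value $f(x^\circ)$, so $f(x^\circ)\le\bar\Phi$. All the inequalities in (4) become equalities at $x=x^\circ$, and therefore $x^\circ=\bar x$.

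In both cases $\bar x$ is feasible and

$$f(\bar x)=L(\bar x)=\bar\Phi=L(\bar u)-\tfrac12\bar p^tH\bar p.\tag{7}$$

Any other feasible $x$ has $f(x)\ge L(x)>L(\bar x)$.

Now (5) and (7) give $(\bar x-\bar u)^tH\bar p\le\bar p^tH\bar p$. If equality holds, then $\bar u$ is a local minimizer of

$$2(L(u)-L(\bar x))-(u-\bar x)^t\nabla L(u).$$

The gradient of this function at $\bar u$ is $H(\bar x-\bar u-\bar p)$, so $\bar x=\bar u+\bar p$.

If the inequality is strict, then $\bar p\ne0$, and so $\bar x\ne\bar u$. Since $L$ is convex and $H$ is positive definite, $L(\bar x)>L(\bar u)-(\bar x-\bar u)^tH\bar p$. Together with (7), this is the left inequality in (6). ∎

Under these assumptions, $\bar u$ itself solves (P) exactly when $\bar p=0$. The alternative $\bar x=\bar u+\bar p$ occurs for quadratic data. We next show that no point of the slab can be excluded.

**Theorem 2 (Sharpness).** Let $H$ be any symmetric positive definite matrix, and let $\bar u,\bar p,\bar x\in R^n$ satisfy (6). Then there is an $f\in C^\infty(R^n)$ with minimizer $\bar x$ that satisfies all the assumptions of Lemma 2. In particular, the resulting problem satisfies the assumptions of Theorem 1 for all four duals.

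*Proof.* An affine change of variables and a positive scaling of $f$ reduce the statement to $\bar u=0$, $H=I$, $|\bar p|=1$. Then $\theta=\bar x^t\bar p$ lies in $(\frac12,1)$. Put

$$\varepsilon=\theta-\tfrac12,\qquad w=\bar p-\bar x,\qquad \Pi=I-\bar p\bar p^t .$$

Since $w^t\bar p=1-\theta>0$, there is a $K>1/(1-\theta)$ such that $|\xi|^2\le K[(w^t\xi)^2+|\Pi\xi|^2]$ for all $\xi$. We build the conjugate of $f$ from the two strictly convex quadratics

$$h_1(\xi)=\bar x^t\xi+\tfrac\varepsilon2(w^t\xi)^2+\tfrac K2|\Pi\xi|^2,\qquad h_2(\xi)=\bar p^t\xi+\tfrac12|\xi|^2 .$$

Their difference $\Delta=h_2-h_1$ satisfies $\Delta(\xi)\le w^t\xi+\frac K2(w^t\xi)^2$. Hence $\Delta\le-1/(2K)$ on the boundary of the half-space $\Omega=\{\xi:w^t\xi\le-1/K\}$. The origin lies outside $\Omega$. The point $-\bar p$ is interior to $\Omega$, and

$$\Delta(-\bar p)=\varepsilon-\tfrac\varepsilon2(1-\theta)^2>\varepsilon/2 .$$

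Choose $0<\delta<\min\{\varepsilon/2,1/(2K)\}$. Let $M$ be the convolution of $s_+=\max\{s,0\}$ with an even smooth probability density supported in $[-\delta,\delta]$. Then $M$ is convex, $0\le M'\le1$, and $M(s)\ge s_+$, with equality for $|s|\ge\delta$. In particular, $M(s)\ge sM'(s)$.

Define $h=h_1+M\circ\Delta$ on $\Omega$, and $h=h_1$ elsewhere. This function is smooth. It equals $h_1$ near $0$ and $h_2$ near $-\bar p$. On $\Omega$,

$$\nabla^2h=(1-M')\nabla^2h_1+M'I+M''\,\nabla\Delta\nabla\Delta^t,$$

so $h$ is strongly convex on $R^n$.

Thus $\nabla h$ is a diffeomorphism, and the conjugate $f=h^*$ is smooth with positive definite Hessians. Its minimizer is $\nabla h(0)=\bar x$, and its minimum value is $-h(0)=0$. Near $\nabla h(-\bar p)=0$, it equals $h_2^*(x)=\frac12|x-\bar p|^2$.

It remains to verify (W). At $u=\nabla h(\xi)$, the left side of (3) is

$$\xi^t\nabla h(\xi)-h(\xi)-\tfrac12\xi^t\nabla^2h(\xi)\xi=-T_\xi h(0).$$

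The quadratics $h_1$ and $\Delta$ vanish at $0$, so $T_\xi h_1(0)=T_\xi\Delta(0)=0$. Hence $T_\xi h(0)=0$ outside $\Omega$. On $\Omega$, the chain rule gives

$$T_\xi h(0)=M(\Delta)-\Delta M'(\Delta)+\tfrac12M''(\Delta)(\xi^t\nabla\Delta)^2\ge0 .$$

This proves (3). ∎

**Remark 1.** For $n=1$, the possible primal solutions are exactly $\bar u+s\bar p$ with $\frac12<s\le1$. For $n\ge2$ and $\bar p\ne0$, the slab is unbounded, while all the examples with given $(\bar u,\bar p,H)$ have the same germ at $\bar u$. So the assumptions of Theorem 1 give no finite error bound for any estimate of $\bar x$ computed from the dual solution and that germ.

## 4. Lower bound for converse duality

We now add Hessian bounds and allow the data to be examined at further points. For $\kappa>1$, an *instance* is a problem (P) with a solution $(\bar u,\bar y,\bar p)$ of (ND$k$) such that the assumptions of Theorem 1 hold and $I\preceq\nabla^2L\preceq\kappa I$ on $R^n$.

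An *$N$-point method* receives $\kappa$, the cones and $(\bar u,\bar y,\bar p)$. It examines points $x^1=\bar u,x^2,\dots,x^N$ and returns a point $\hat x$. At each examined point it learns the germ of $(f,g)$, and hence all existing derivatives. Each choice may depend arbitrarily on the earlier answers. A randomized method may also use a random seed, with the usual measurability assumption. By Theorem 1, the first answer already reveals the optimal value of (P).

Put $q=1/\kappa$, $A_0=0$ and

$$A_j=\frac{(1+q)A_{j-1}+2+2\sqrt{(1+A_{j-1})(1+qA_{j-1})}}{(1-q)^2},\qquad E_N=(1+qA_N)^{-1/2}.\tag{8}$$

We use the following result of Taylor and Drori [10, Theorem 3]. For a 1-strongly convex function with a $\kappa$-Lipschitz gradient, their method uses $N$ gradients, the first at the starting point, and returns a point whose distance to the minimizer is at most $E_N$ times the initial distance. By [4, 10],

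$$\kappa^{-1/4}(1-\kappa^{-1/2})^N\le E_N\le\kappa^{1/2}(1-\kappa^{-1/2})^N .$$

**Theorem 3 (Exact recovery error).** Let $k\in\{1,2,3,4\}$, $\kappa>1$, $N\ge1$ and $\varepsilon>0$.

- (a) Some deterministic $N$-point method achieves $|\hat x-\bar x|\le E_N|\bar u-\bar x|$ on every instance.
- (b) If $n\ge2N+1$, then for every deterministic $N$-point method there is an instance with $\bar u\neq\bar x$ and $|\hat x-\bar x|\ge(E_N-\varepsilon)|\bar u-\bar x|$.
- (c) If $n\ge n_0(\kappa,N,\varepsilon)$, then (b) holds for every randomized method, with probability at least $1-\varepsilon$.

The instances in (b) and (c) can be taken of the form in Lemma 2, with $f\in C^\infty$.

*Proof.* The first answer determines $\bar v$, so every answer determines $\nabla L$ at the examined point. By Theorem 1, $\bar x$ minimizes $L$. Applying the method of [10] to $L$ proves (a).

For (b) and (c), we construct functions with Hessians between $I$ and $\frac{\kappa+\zeta}{1-3\zeta}I$, where $\zeta>0$ is arbitrarily small. This suffices, because $E_N$ is continuous in $\kappa$ and the construction can be run with a slightly smaller $\kappa$. Steps 1 and 2 follow [4], with strict inequalities, an additional vertex and a displaced minimizer.

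*Step 1: the coefficients.* Formula (8) implies $(1+q)A_j-A_{j-1}=2\sqrt{A_j(1+qA_j)}$. For $1\le j\le N$, put $\beta_j=\sqrt{1+qA_j}/(q\sqrt{A_j})$. Expansion gives

$$qA_j(1-q\beta_j)(\beta_j-1)=1+qA_{j-1}\beta_j,\tag{9}$$

so $1<\beta_j<\kappa$. Put $\beta_{N+1}=1$. For $0<\tau\le1$, define a positive vector $a\in R^{N+1}$ by $a_1=1$ and

$$\mu_j=\beta_ja_j^2,\qquad \mu_{j+1}=\tau(1-q\beta_j)(\beta_j-1)a_j^2 .\tag{10}$$

In particular, $a_j^2+\mu_{j+1}\le\mu_j$.

For $\tau=1$, induction using (9) gives $a_1^2+\dots+a_j^2=qA_j\mu_{j+1}$. Taking $j=N$ yields $a_{N+1}/|a|=E_N$. Fix $\tau<1$ so that $a_{N+1}/|a|>E_N-\varepsilon$.

*Step 2: hiding the coordinates.* In $R^{N+1}$, let

$$b^j=(a_1,\dots,a_{j-1},\beta_ja_j,0,\dots,0)\quad(1\le j\le N+1),\qquad b^{N+2}=(a_1,\dots,a_N,0).$$

Put $B_j=\operatorname{conv}\{b^1,\dots,b^j\}$ and $B=B_{N+2}$. The first nonzero coordinate of $b^j-b^{N+2}$ is the $j$th, so $B$ has nonempty interior. Take $z\in\operatorname{int}B$ close to the vertex $b^{N+1}=a$, and define

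$$G_j(x)=\max_{b\in B_j}\Big\{-x^tb-\frac{|b-\kappa z|^2}{2(\kappa-1)}\Big\},\qquad G=G_{N+2}.$$

For $j\le N$, the function $G_j$ depends only on $x_1,\dots,x_j$. We claim that, if $|z-a|$ and $\delta>0$ are small enough, then for $1\le j\le N$,

$$G(x)=G_j(x)\quad\text{whenever } |x_l|<\delta\text{ for all }l\ge j.\tag{11}$$

Suppose that a maximizer $b$ for $G(x)$ gives positive weight to some $b^i$ with $i>j$. Then $d=b^j-b^i$ is a feasible direction at $b$. Its coordinates are $0$ for $l<j$, $(\beta_j-1)a_j$ for $l=j$, and $-b^i_l$ for $l>j$.

We have $b\ge0$ and $b_j\le\beta_ja_j$. Iterating $a_l^2+\mu_{l+1}\le\mu_l$ gives $\sum_{l>j}a_lb^i_l\le\mu_{j+1}$. Hence, by (10),

$$(\kappa a-b)^td\ge(\kappa-\beta_j)(\beta_j-1)a_j^2-\kappa\mu_{j+1}=\kappa(\tau^{-1}-1)\mu_{j+1}>0 .$$

The derivative of the maximized expression along $d$ is $(\kappa z-b)^td/(\kappa-1)-x^td$. There are finitely many directions $d$, and $x^td=O(\delta)$. So this derivative is positive when $|z-a|$ and $\delta$ are small, a contradiction. This proves (11).

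We also choose $z$ and $\delta$ so that

$$(z_{N+1}-\delta/2)/|z|>E_N-\varepsilon.\tag{12}$$

*Step 3: smoothing.* The polytope $Z=(\kappa z-B)/(\kappa-1)$ contains $z$ in its interior. Decrease $\delta$ so that $Z$ contains the ball of radius $\delta$ about $z$. Expanding the squares gives

$$\tfrac12|x|^2+G(x)+\tfrac\kappa2|z|^2=\tfrac\kappa2|x-z|^2-\tfrac{\kappa-1}2\operatorname{dist}^2(x,Z).$$

Convolve with an even smooth probability density supported in the ball of radius $\delta/2$. Quadratics change only by constants, so we obtain

$$\varphi(x):=\tfrac12|x|^2+\Gamma(x)=\tfrac\kappa2|x-z|^2-\tfrac{\kappa-1}2D(x).\tag{13}$$

Here $\Gamma$ is the smoothed $G$ plus a constant, and it is Lipschitz. The function $D$ is an average of squared distances to translates of $Z$, and it vanishes near $z$. By Lemma 3,

$$I\preceq\nabla^2\varphi\preceq\kappa I,\qquad \min\varphi=\varphi(z)=0,\qquad T_u\varphi(z)\le0\ \text{ for all }u.\tag{14}$$

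Obtain $\Gamma_j$ from $G_j$ by the same convolution and the same constant. By (11), $\Gamma=\Gamma_j$ wherever $|x_l|<\delta/2$ for all $l\ge j$. For $j=1$, this gives

$$\varphi(x)=c-\gamma x_1+\tfrac12|x|^2\qquad(|x|<\delta/2),$$

where $\gamma=\beta_1$ and $c=\varphi(0)$.

The Hessian of $\varphi$ is $I$ on this ball and $\kappa I$ near $z$. Hence $|z|\ge\delta/2$, and Taylor's formula gives the strict inequalities

$$0\le\varphi(\gamma/\kappa,0,\dots,0)<c-\frac{\gamma^2}{2\kappa},\qquad 0=\varphi(z)>c-\gamma z_1+\tfrac12|z|^2\ge c-\frac{\gamma^2}2 .\tag{15}$$

*Step 4: embedding in $R^n$.* Let $V$ be an $n\times(N+1)$ matrix with orthonormal columns $e_1,\dots,e_{N+1}$. Put $\bar x=Vz$, $\Gamma^V(x)=\Gamma(V^tx)$ and

$$f_1(x)=\tfrac12|x|^2+\Gamma^V(x)=\varphi(V^tx)+\tfrac12|x-VV^tx|^2 .$$

By (14), $f_1$ has minimum value $0$ at $\bar x$, and $T_uf_1(\bar x)\le0$ for all $u$. Consequently $T_u\Gamma^V(\bar x)\le0$.

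We remove the dependence on $V$ far from the origin. Let $\chi(x)=\chi_0(|x|/R)$, where $\chi_0$ is a fixed smooth function with values in $[0,1]$, equal to $1$ on $[0,2]$ and to $0$ on $[3,\infty)$. Let $D_R(x)$ be the average of $(|x|-sR)_+^2$ over a fixed smooth probability density supported in $\frac12\le s\le1$. Define

$$f_2=\tfrac12|x|^2+\chi\,\Gamma^V-\zeta D_R .$$

Take $R>2|z|$. Then $f_2=f_1$ on $|x|\le R/2$, a ball that contains $\bar x$ in its interior. All implied constants below are independent of $n$ and $V$.

Since $\Gamma$ is Lipschitz, $\nabla^2(\chi\Gamma^V)=\chi\nabla^2\Gamma^V+O(1/R)$ in operator norm. For large $R$, Lemma 3 therefore gives

$$(1-3\zeta)I\preceq\nabla^2f_2\preceq(\kappa+\zeta)I .$$

We claim also that, for large $R$,

$$T_uf_2(\bar x)\le0\quad\text{for all }u.\tag{16}$$

For $|u|\le2R$, this follows from $T_uf_1(\bar x)\le0$ and Lemma 3. Let $|u|\ge2R$ and $d=\bar x-u$. The product rule gives

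$$T_u(\chi\Gamma^V)(\bar x)=\chi(u)T_u\Gamma^V(\bar x)+\Gamma^V(u)[T_u\chi(\bar x)-\chi(u)]+(d^t\nabla\chi(u))(d^t\nabla\Gamma^V(u)).$$

The first term is nonpositive. The other two are $O(R)$ for $|u|\le3R$ and vanish for larger $u$.

Near $u$ we have $D_R=|x|^2-2s_1R|x|+s_2R^2$, with constants $0<s_1\le1$ and $s_2\ge\frac14$. The second order Taylor polynomial of $|x|$ at $u$, evaluated at $\bar x$, is at most $|z|+|z|^2/(2|u|)$. Hence $T_uD_R(\bar x)\ge R^2/4-O(R)$. Altogether $T_uf_2(\bar x)\le O(R)-\zeta R^2/4$, which proves (16). Fix such an $R$.

*Step 5: inserting a dual solution.* By (15), we can choose $\sigma_0>0$ with

$$2\sigma_0<\min\{\delta^2/4,\ \gamma^2/\kappa^2\},\qquad c-(\kappa-1)\sigma_0>\gamma^2/(2\kappa).$$

Choose a smooth concave function $\omega$ on $[0,\infty)$ with $\omega'=1$ near $0$, $\omega=0$ on $[\sigma_0,\infty)$, and $2(\kappa-1)\sigma|\omega''(\sigma)|\le\zeta$. For example, take $\omega'(\sigma)=\omega_0(\zeta'\log(\sigma/\sigma_0))$, where $\zeta'>0$ is small and $\omega_0$ decreases smoothly from $1$ on $(-\infty,-1]$ to $0$ on $[0,\infty)$. Then $-\sigma_0\le\omega(0)\le0$.

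By (15), the choice of $\sigma_0$ and the intermediate value theorem, some $\alpha\in(1,\kappa)$ satisfies

$$c+(\alpha-1)\omega(0)=\gamma^2/(2\alpha).\tag{17}$$

Put

$$f_3(x)=f_2(x)+(\alpha-1)\,\omega(|x|^2/2),\qquad \bar u=0,\qquad \bar p=\gamma e_1/\alpha .$$

By (17), $f_3=\frac\alpha2|x-\bar p|^2$ near $0$.

Write $\sigma=|x|^2/2$ and $\nu(\sigma)=\sigma+(\alpha-1)\omega(\sigma)$, so that $1\le\nu'\le\kappa$ and $\nu''\le0$. For $\sigma\le\sigma_0$,

$$f_3=c-\gamma e_1^tx+\nu(\sigma),\qquad (1-\zeta)I\preceq\nabla^2f_3=\nu'I+\nu''xx^t\preceq\nu'I .$$

Thus $f_3$ obeys the same Hessian bounds as $f_2$. It equals $f_1$ near $\bar x$, so it has minimum value $0$ at $\bar x$.

We now verify (3) for $f_3$. For $\sigma\ge\sigma_0$ it follows from (16). For $\sigma\le\sigma_0$, the left side of (3) is at most

$$f_3-\frac{|\nabla f_3|^2}{2\nu'}=c+\nu-\sigma\nu'-\frac{\gamma^2}{2\nu'} .$$

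This expression vanishes at $\sigma=0$ by (17). Its derivative in $\sigma$ is $\nu''\,[\gamma^2/(2\nu'^2)-\sigma]$, which is nonpositive because $\sigma_0<\gamma^2/(2\kappa^2)$. So (3) holds everywhere.

Lemma 2 now applies to $f=f_3/(1-3\zeta)$. It gives an instance with dual solution $(0,0,\bar p)$ and $|\bar u-\bar x|=|z|$. None of the constants depends on $n$ or $V$.

*Step 6: choosing $V$.* For $1\le i\le N$, define $f^{(i)}$ by the formula for $f$, with $\Gamma_i$ in place of $\Gamma$. This function depends only on the columns $e_1,\dots,e_i$. It has the same germ as $f$ at $x^i$ provided that

$$|x^i|>3R,\qquad\text{or}\qquad |e_l^tx^i|<\delta/2\ \text{ for all }l\ge i.\tag{18}$$

Consider an auxiliary run in which the method receives $(0,0,\bar p)$ and its $i$th point is answered by $f^{(i)}$. Call its output $x^{N+1}$. Then $x^1=0$, and for $i\ge2$ the point $x^i$ depends only on $e_1,\dots,e_{i-1}$ and the seed.

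If (18) holds for all $i\le N+1$, the auxiliary run is the true run on $f$. In that case either $|\hat x|>3R$ or $|e_{N+1}^t\hat x|<\delta/2$. Both give $|\hat x-\bar x|\ge z_{N+1}-\delta/2$, and (12) yields the required bound.

For a deterministic method, choose $e_1$ arbitrarily. Then choose each $e_i$ orthogonal to $e_1,\dots,e_{i-1}$ and $x^2,\dots,x^i$. These are at most $2N$ vectors, so $n\ge2N+1$ suffices. Now $e_l^tx^i=0$ for all $l\ge i$, which proves (b).

For a randomized method, choose $V$ uniformly at random, independently of the seed. Given the seed and $e_1,\dots,e_{i-1}$, each $e_l$ with $l\ge i$ is uniform on the unit sphere of a subspace of dimension at least $n-N$. If $|x^i|\le3R$, the conditional mean of $(e_l^tx^i)^2$ is therefore at most $9R^2/(n-N)$. By Markov's inequality, (18) fails for some $i$ with probability at most

$$\frac{36R^2(N+1)^2}{\delta^2(n-N)} .$$

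This is below $\varepsilon$ for large $n$. By averaging, some fixed $V$ has failure probability below $\varepsilon$, which proves (c). ∎

**Remark 2.** The examples can be given active constraints. Add two variables $s,s'$ and take the objective

$$f(x)+\tfrac12(s-1)^2+\tfrac12(s'+1)^2,$$

with $g=s$, $C_1=R^{n+1}\times R_+$ and $C_2=R_+$. Extending $\eta$ by the differences of the new coordinates preserves the invexity statement of Lemma 2. The primal solution is $(\bar x,0,0)$, with value $1$.

At $((\bar u,0,0),1,(\bar p,0,0))$ we have $v=(0,0,-1)$, $\Phi_1=1$ and $\Phi_2=\Phi_3=0$. By (4), this point solves all four duals. The gradients of the objective and of $\bar y^tg$ are nonzero there, and so is $\bar v$. These are hypothesis (iii) of Theorems 2 and 3 and hypothesis (ii) of Theorem 4 in [2]. Hence Theorem 3 remains true when these hypotheses are added, with $n\ge2N+3$ in (b).

## Conclusion

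Under the assumptions of Theorem 1, a global solution of a second order dual determines the optimal value and a pair of Lagrange multipliers. It also confines the primal solution to $\bar u+\bar p$ or the slab (6), and this set cannot be reduced. The remaining task is to minimize the Lagrangian. With Hessians between $I$ and $\kappa I$ and in large dimension, its worst case error after $N$ evaluations is exactly $E_N$, the same as for first order minimization of a general smooth strongly convex function. We have not treated merely local dual solutions, or instances with a prescribed bound on third derivatives.
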